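\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.08in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\B}{\mathcal B}
\newcommand{\TL}{\mathcal T_\Lambda}
\newcommand{\EQ}{\mathsf E_Q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title[Negative exponents in the continuous H\"older inequality]{Negative exponents in the continuous improved H\"older inequality for Gaussian vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what remains of the continuous improved H\"older inequality for Gaussian vectors when some exponents are negative and the corresponding factors are chosen optimally. Equivalently, we ask whether the entropic Brascamp--Lieb inequality holds for an isotropic \emph{signed} measure on a Grassmannian. If the positive part is transversal, for instance if it has a bounded density, the constant is finite for every negative part. The constant is one if, in addition, the measure is weakly close enough to a positive one, in terms of the dimension and the transversality constant. The negative mass may be large, and the entropic extremizers are the Gaussians with scalar covariance. When finitely many positive atoms are added and the negative part is also transversal, we decide finiteness outside borderline cases. Gaussian inputs do not detect one of the conditions. The main tool bounds the gap between the largest and the average entropy of a projection by the logarithm of an entropy deficit, with the optimal coefficient.
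\end{abstract}
\maketitle

\section{Introduction}

Let $Y$ be a random vector in the plane, put $Y_\phi=Y_1\cos\phi+Y_2\sin\phi$, and let $h$ denote differential entropy. For $N\ge2$ and $-1\le a\le0$,
\begin{equation}\label{eq:plane}
h(Y)\le\frac{2(1+a)}\pi\int_0^\pi h(Y_\phi)\,d\phi-\frac{2a}N\sum_{l=1}^Nh(Y_{\pi l/N}).
\end{equation}
The restriction on $a$ makes all the weights nonnegative. More generally, if $\theta$ is a positive measure on the orthogonal projections $Q$ of rank $k$ in $\R^n$ and $\int Q\,d\theta=I$, then
\begin{equation}\label{eq:BL}
h(Y)\le\int h(QY)\,d\theta(Q).
\end{equation}
This is the entropic form of the geometric Brascamp--Lieb inequality. See Carlen and Cordero-Erausquin \cite{CCE} for finite families, and Barthe \cite{Barthe} and Courtade \cite{Courtade} for continuous ones.

The dual of \eqref{eq:BL} is an improved H\"older inequality for correlated Gaussian vectors, in the sense of Chen, Dafnis, and Paouris \cite{CDP}. Li and Huang \cite{LH} study it for continuous products
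\begin{equation}\label{eq:F}
F(z)=\exp\int_\Omega\frac1{p(s)}\log g_s(B_sz)\,d\mu(s),
\end{equation}
where the $B_s$ are coisometries and the $g_s$ are probability densities with respect to Gaussian measure. Under operator comparisons, they obtain an upper bound on the Gaussian mean of $F$ when $p>0$ and a lower bound in which $p$ may change sign, and they determine all cases of equality. In the lower bound, they observe that positive exponents can occur only at atoms of $\mu$.

We ask whether $p$ may change sign in the \emph{upper} bound. No such bound holds for all $g_s$, because a factor with a negative exponent can be made arbitrarily large on a fixed ball. The meaningful question is whether the factors with negative exponents can always be chosen, in response to the others, so that the mean of $F$ stays bounded. By duality, this asks whether \eqref{eq:BL} holds for a signed measure $\theta$, possibly with an additive constant.

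Exponents of both signs are familiar from inverse and forward--reverse inequalities \cite{BW,CDP,CL}. The entropic forms of those results optimize over couplings, whereas here the joint law is arbitrary. For finitely many directions, linear entropy inequalities with both signs are hard: for discrete entropy they include the sum-difference estimates of Katz and Tao \cite{KT} and the arithmetic Kakeya problem \cite{GR}. We have found no earlier treatment of \eqref{eq:BL} for signed measures with a continuous part.

The answer reverses the role that atoms play in \cite{LH}: in the upper bound, diffuse negative exponents must be offset by \emph{diffuse} positive ones. Suppose $\int Q\,d\theta=I$. If the positive part of $\theta$ is transversal, a condition satisfied by every bounded density, then \eqref{eq:BL} holds with an additive constant, however large or singular the negative part is (Theorem~\ref{thm:finite}). No constant is needed if $\theta$ is also weakly close enough to a positive measure (Theorem~\ref{thm:sharp}). On the other hand, finitely many positive atoms cannot offset any nonzero transversal negative part. In \eqref{eq:plane}, therefore, every $a>0$ is allowed once $N$ is large, while for $a<-1$ the inequality fails for every $N$, even with an additive constant. In contrast with Lieb's theorem for positive weights \cite{Lieb}, Gaussian inputs need not detect this failure.

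Both positive results rest on Theorem~\ref{thm:log}, which says that no projection has much more entropy than the average over a transversal family. At the level of dimension this is a known phenomenon \cite{FH}, and the logarithmic loss corresponds to the bounds of C\'ordoba for Kakeya sets \cite{Cordoba} and of Mattila for Favard length \cite{Mattila}. See \cite{Orponen} for projection estimates with dyadic entropy. Such estimates count the scales in a given range. Ours has to be invariant under dilations and to allow arbitrarily many scales, so the number of scales is replaced by an entropy deficit.

Several ingredients are borrowed. The Riesz potential estimate is Kaufman's method \cite{Kaufman}, with transversality in the spirit of \cite{PS}. The example showing optimality adapts Keich's Kakeya construction \cite{Keich}, and the obstruction for atoms uses the monomials of real interference alignment \cite{MOMK}. The semigroup proof of \eqref{eq:BL} needs positive weights, so for the sharp constant we combine a local expansion with compactness, following Bianchi and Egnell \cite{BE} and Lions \cite{Lions}. Splitting a perturbation by height, and using a flow to globalize a local estimate, are devices used in \cite{DEFFL}. For finite data with positive weights, Hellinger stability and the relevant Hermite spectral gap were proved by Ammari \cite{Ammari}.

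Section~2 states the results. Section~3 proves the duality and collects facts on transversal measures. Theorem~\ref{thm:log} is proved in Section~4, Theorem~\ref{thm:finite} in Section~5, and Theorem~\ref{thm:sharp} in Sections~6 and~7. Section~8 returns to \eqref{eq:plane}.

\section{Notation and main results}

Fix $1\le k<n$ and put $m=n/k>1$. Let $\gamma_d$ be the standard Gaussian measure on $\R^d$, let $\gamma=\gamma_n$, and let $Z\sim\gamma$. As in \cite{LH}, $(\Omega,\mu)$ is a finite measure space, $B_s:\R^n\to\R^k$ is a measurable family of linear maps with $B_sB_s^*=I_k$, and $p$ is measurable with $|p|$ bounded above and away from zero.

An \emph{admissible family} is a jointly measurable family $(g_s)$ of probability densities with respect to $\gamma_k$ such that $\sup_{s,x}|\log g_s(x)|<\infty$. Let $g_\pm$ be its restrictions to $\{\pm p>0\}$. With $F$ as in \eqref{eq:F}, define
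\[
\B=\sup_{g_+}\,\inf_{g_-}\int_{\R^n}F\,d\gamma .
\]

Let $\G$ be the set of orthogonal projections of rank $k$, with the operator norm, and let $\sigma$ be its invariant probability measure. Let $\theta^\pm$ be the image of $|p|^{-1}\mu|_{\{\pm p>0\}}$ under $s\mapsto B_s^*B_s$, and put
\[
\theta=\theta^+-\theta^-,\qquad K=\int_\G Q\,d\theta(Q).
\]
Any two finite positive measures $\theta^\pm$ arise in this way, and they need not be mutually singular.

All random vectors $Y$ in $\R^n$ are assumed to have finite relative entropy $D(Y)$ with respect to $\gamma$. The quantities $D(QY)$ and $h(QY)$ are computed in $\ran Q$. They are finite, since $0\le D(QY)\le D(Y)$ and
\begin{equation}\label{eq:Dh}
D(QY)=-h(QY)+\tfrac12\E|QY|^2+\tfrac k2\log2\pi .
\end{equation}
The analogous identity holds for $Y$. We also apply these functionals directly to densities.

\begin{proposition}\label{prop:dual}
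We have $\log\B=\sup_Y\bigl[\int D(QY)\,d\theta(Q)-D(Y)\bigr]$.
\end{proposition}

Thus $\B\ge1$, and translates of $Z$ show that $\B=\infty$ unless $K\le I$. For $p>0$, the condition $K\le I$ is equivalent to the operator comparison in \cite{LH} and gives $\B=1$. We concentrate on the critical case $K=I$, and then call $\theta$ \emph{isotropic}. In this case $\theta(\G)=m$, and $\log\B=-\inf_Y\delta_\theta(Y)$, where
\[
\delta_\theta(Y)=D(Y)-\int D(QY)\,d\theta=\int h(QY)\,d\theta-h(Y).
\]
The deficit $\delta_\theta$ is invariant under translations and dilations of $Y$.

Let $\TL$ be the set of positive measures $\omega$ on $\G$ such that
\begin{equation}\label{eq:trans}
\omega\{Q:|Qx|<t\}\le\Lambda t^k\qquad\text{for all unit vectors $x$ and all }t>0.
\end{equation}
Its members have mass at most $\Lambda$, and it is weakly compact because the sets in \eqref{eq:trans} are open. A measure is \emph{transversal} if it lies in some $\TL$. Under $\sigma$, the variable $|Qx|^2$ has the beta law with parameters $k/2$ and $(n-k)/2$. Hence every measure with a bounded density with respect to $\sigma$ is transversal.

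\begin{theorem}[Finiteness]\label{thm:finite}
Let $\theta$ be isotropic. Suppose that $\theta^+$ is the sum of a transversal measure $\omega$ and finitely many atoms, of masses $\alpha_i$ at projections $Q_i$. Put $\lambda=\omega(\G)-\theta^-(\G)$.
\begin{enumerate}
\item We have $\B<\infty$ if, for every subspace $W$ with $0<\dim W<n$,
\begin{equation}\label{eq:crit}
\lambda>0\quad\text{and}\quad\dim W<\sum_i\alpha_i\dim Q_iW+\lambda\min\{k,\dim W\}.
\end{equation}
In particular, if $\theta^+$ is transversal, then $\B<\infty$ with no further assumption on $\theta^-$.
\item Conversely, if $\theta^-$ is transversal and $\B<\infty$, then \eqref{eq:crit} holds with weak inequalities.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharp constant]\label{thm:sharp}
For every $\Lambda$ there is $\varepsilon_*=\varepsilon_*(n,k,\Lambda)>0$ with the following property. Suppose that $\theta$ is isotropic, $\theta^+\in\TL$, and
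\begin{equation}\label{eq:near}
\int_\G f\,d\theta\ge-\varepsilon_*\qquad\text{for every $1$-Lipschitz }f:\G\to[0,1].
\end{equation}
Then $\B=1$, that is, \eqref{eq:BL} holds. Equality holds in \eqref{eq:BL} if and only if $Y$ is Gaussian with scalar covariance.
\end{theorem}

Condition \eqref{eq:near} holds if $\theta^-(\G)\le\varepsilon_*$. It also allows a large negative part, including an atomic one, provided that nearby positive mass outweighs it.

To state the underlying estimate, put
\[
h^*(Y)=\sup_{Q\in\G}h(QY),\qquad\Delta(Y)=h^*(Y)-\frac1mh(Y).
\]
Then $\Delta\ge0$, by \eqref{eq:BL} for the measure $m\sigma$.

\begin{theorem}[Largest and average entropy]\label{thm:log}
For every $\omega\in\TL$ and every $Y$,
\begin{equation}\label{eq:log}
\int_\G\bigl(h^*(Y)-h(QY)\bigr)\,d\omega(Q)\le\omega(\G)\log\bigl(2+\Delta(Y)\bigr)+C(n,k,\Lambda).
\end{equation}
For no nonzero transversal $\omega$ can the coefficient $\omega(\G)$ be lowered, whatever the additive constant.
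\end{theorem}

We do not decide the borderline cases of \eqref{eq:crit}, and we do not treat nonatomic positive parts that fail to be transversal. The number $\varepsilon_*$ comes from compactness and is not explicit. For $K<I$, see Remark~\ref{rem:sub}.

\section{Duality and transversality}

Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $n,k,\Lambda$. We use Borel representatives of all densities. Marginals with respect to Lebesgue and Gaussian measure are written
\[
f_Q(y)=\int_{\ker Q}f(y+w)\,dw,\qquad\EQ r(y)=\int r\bigl(Qy+(I-Q)z\bigr)\,d\gamma(z).
\]
Both depend only on $Qy$. If $Y$ has Lebesgue density $\rho$, then $h(QY)=-\E\log\rho_Q(Y)$. For a real random variable $\xi$ and a function $\phi\ge0$ on $\ran Q$, we often use
\begin{equation}\label{eq:elem}
\E\xi_+\le\log(1+\E e^\xi),\qquad\E\frac{\phi(QY)}{\rho_Q(Y)}\le\int_{\ran Q}\phi .
\end{equation}

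\begin{proof}[Proof of Proposition~\ref{prop:dual}]
For $Y\sim r\gamma$, put $\mathcal G(r,g)=\E\log F(Y)-D(Y)$. The Gibbs variational formula gives $\log\int F\,d\gamma=\sup_r\mathcal G(r,g)$. For fixed $Y$,
\[
\sup_{g_\pm}\int_{\{\pm p>0\}}\E\log g_s(B_sY)\,\frac{d\mu(s)}{|p(s)|}=\int D(QY)\,d\theta^\pm .
\]
Here ``$\le$'' is Jensen's inequality. For ``$\ge$'', truncate the $\gamma_k$-density of $B_sY$ to $[1/N,N]$, normalize it, and use dominated convergence. It remains to exchange $\inf_{g_-}$ and $\sup_r$ for fixed $g_+$.

Let $a>\sup_r\inf_{g_-}\mathcal G$. The sets $\{r:\mathcal G(r,g_-)\ge a\}$ are closed, convex, and uniformly integrable, hence weakly compact in $L^1(\gamma)$. Their intersection is empty, so there are $g_-^1,\dots,g_-^N$ with $\min_i\mathcal G(r,g_-^i)<a$ for all $r$. Since $\mathcal G$ is concave in $r$, separation in $\R^N$ gives a probability vector $(t_i)$ with $\sum_it_i\mathcal G(r,g_-^i)\le a$ for all $r$. Let $g_s$ be the normalization of $\prod_i(g_s^i)^{t_i}$. H\"older's inequality gives $\log g_s\ge\sum_it_i\log g_s^i$. As the exponents are negative, $\sup_r\mathcal G(r,g_-)\le a$. Thus $\inf\sup\le\sup\inf$, and the opposite inequality always holds.
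\end{proof}

\begin{lemma}\label{lem:rank}
Let $\omega\in\TL$. For each subspace $W$, we have $\dim QW=\min\{k,\dim W\}$ for $\omega$-almost every $Q$. For each unit vector $e$, we have $\omega\{Q:Qe=e\}=0$. Moreover, $\omega\{Q:|Qe|\ge1-t\}\to0$ as $t\downarrow0$, uniformly in $\omega\in\TL$ and $e$.
\end{lemma}

\begin{proof}
Let $A=\{Q:\dim QW=j\}$, where $j<\min\{k,\dim W\}$, and let $x$ be uniform on the unit sphere of $W$. For $Q\in A$ and $t\le1$, the event $|Qx|<t$ has probability at least $ct^j$. Hence $ct^j\omega(A)\le\Lambda t^k$, so $\omega(A)=0$. If $Qe=e$, then $\dim Q(e^\perp)=k-1$, which gives the second assertion. If the third failed, compactness would give a limit pair $(\omega,e)$ contradicting the second.
\end{proof}

For $f\ge0$, let $\mathcal If(y)=\int|y-y'|^{-k}f(y')\,dy'$.

\begin{lemma}\label{lem:riesz}
Let $\omega\in\TL$. Then $\int f_Q\,d\omega\le C\,\mathcal If$ almost everywhere. If $Y$ has density $\rho$, then
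\begin{equation}\label{eq:half}
\int\E\Bigl(\frac{\rho_Q(Y)}{\rho(Y)^{1/m}}\Bigr)^{1/2}d\omega(Q)\le C.
\end{equation}
\end{lemma}

\begin{proof}
By monotone convergence we may assume $f\in L^1$ in the first assertion. For each $Q$ and almost every $y$, Lebesgue differentiation gives
\[
f_Q(y)=\lim_{t\downarrow0}c_kt^{-k}\int\mathbf 1_{\{|Q(y-y')|<t\}}f(y')\,dy' .
\]
The assertion follows from Fubini's theorem, Fatou's lemma, and \eqref{eq:trans}. By the Hardy--Littlewood--Sobolev inequality,
\[
\int\|f_Q\|_{L^2(\ran Q)}^2\,d\omega=\iint ff_Q\,dy\,d\omega\le C\int f\,\mathcal If\le C\|f\|_{2n/(2n-k)}^2 .
\]
Take $f=\rho^{1-k/(2n)}$, for which the last norm is one. The expectation in \eqref{eq:half} equals $\int_{\ran Q}f_Q\rho_Q^{1/2}\le\|f_Q\|_2$, and Cauchy--Schwarz in $Q$ finishes the proof.
\end{proof}

The operator $\EQ$ is an orthogonal projection on $L^2(\gamma)$. It preserves the Hermite space $\mathcal H_l$ of degree $l$, and acts there as $Q^{\otimes l}$ on symmetric tensors. In particular, $Q\mapsto\EQ$ is strongly continuous. Let $\Pi_N$ be the projection onto degrees at most $N$, and put
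\[
T_\omega=\int\EQ\,d\omega,\qquad\mathcal N=\operatorname{span}\{1,z_1,\dots,z_n,|z|^2\}.
\]

\begin{lemma}\label{lem:gap}
The numbers $\beta_N=\sup_{\omega\in\TL}\|T_\omega(I-\Pi_N)\|$ tend to zero. If $\omega\in\TL$ is isotropic, then $T_\omega$ preserves $\mathcal N$, and $T_\omega\le1-\tau$ on $\mathcal N^\perp$ for some $\tau=\tau(\omega)\in(0,1)$.
\end{lemma}

\begin{proof}
Since $T_\omega$ is self-adjoint,
\[
\|T_\omega|_{\mathcal H_l}\|^n\le\int\|Q_1\cdots Q_n\|^l\,d\omega(Q_1)\cdots d\omega(Q_n).
\]
The product has norm one only if the ranges share a nonzero vector. By Lemma~\ref{lem:rank}, intersecting a given nonzero subspace with $\ran Q$ lowers its dimension for almost every $Q$. Hence the norm is less than one almost everywhere, and the integrals decrease to zero. They are continuous in $\omega\in\TL$, so the convergence is uniform by Dini's theorem.

Now let $\omega$ be isotropic. Then $T_\omega$ fixes $z_i$ and $|z|^2-n$. For $l\ge2$ we have $Q^{\otimes l}\le Q\otimes Q\otimes I^{\otimes(l-2)}\le Q\otimes I^{\otimes(l-1)}$, so $T_\omega\le1$ on $\mathcal H_l$. If $T_\omega f=f$ for a symmetric $l$-tensor $f$, then $(Q\otimes(I-Q)\otimes I^{\otimes(l-2)})f=0$ for almost every $Q$. Thus each symmetric matrix $f(\cdot,\cdot,x_3,\dots,x_l)$ commutes with almost every $Q$. Any of its eigenspaces $W$ satisfies
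\[
\dim W=\int\tr(Q|_W)\,d\omega=\int\dim QW\,d\omega=m\min\{k,\dim W\},
\]
so $W=\R^n$ and the matrix is scalar. For $l=2$ this means $f\in\mathcal N$. For $l\ge3$ and orthonormal $x,y$, it gives
\[
f(y,\dots,y)=f(x,x,y,\dots,y)=f(x,y,x,y,\dots,y)=0,
\]
so $f=0$. Each $\mathcal H_l$ is finite-dimensional and $\beta_N\to0$, so the gap follows.
\end{proof}

\section{Marginal densities and the Riesz potential}

We construct one function that lies, on average, above the logarithm of a typical marginal density and almost below the logarithm of every marginal density.

\begin{proposition}\label{prop:level}
Let $Y$ have density $\rho$, and put $\ell=2+\Delta(Y)$. There is a function $u\le m^{-1}\log\rho$, with $u(Y)$ integrable, such that
\begin{align}
\int\E\bigl(\log\rho_Q(Y)-u(Y)\bigr)_+\,d\omega(Q)&\le C&&\text{for every }\omega\in\TL,\label{eq:above}\\
\E\bigl(u(Y)-\log\rho_Q(Y)\bigr)_+&\le\log\ell+C&&\text{for every }Q\in\G.\label{eq:below}
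\end{align}
There is also a function $0\le f\le\rho$, supported in a ball of some radius $R$, such that
\begin{equation}\label{eq:piece}
f\le e^{C\ell}R^{-n},\qquad\int f\ge e^{-C\ell}.
\end{equation}
\end{proposition}

\begin{proof}
On $\{\rho>0\}$ define
\[
J=\lfloor\ell^{-1}\log\rho\rfloor,\qquad\rho^j=\rho\mathbf 1_{\{J=j\}},\qquad U(y)=\mathcal I\rho^{J(y)}(y),\qquad u=\min\{\log U,m^{-1}\log\rho\}.
\]
Each $\rho^j$ is bounded and integrable, so $0<U(Y)<\infty$ almost surely.

To prove \eqref{eq:above}, we may replace $\omega$ by the normalization of $\omega+\sigma$, and so assume that it is a probability measure. Let $S\sim\omega$ be independent of $Y$, and put $\xi=\log\rho_S(Y)-m^{-1}\log\rho(Y)$. By \eqref{eq:half} and \eqref{eq:elem}, $\E\xi_+\le C$. Since $\E\xi\ge-\Delta(Y)$, we get $\E|\xi|\le C\ell$.

Write $J$ for $J(Y)$. The integer $J'=\lfloor m\ell^{-1}\log\rho_S(Y)\rfloor$ is a function of $(S,SY)$, and
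\[
\E|J-J'|\le1+m\ell^{-1}\E|\xi|\le C.
\]
An integer variable with bounded first absolute moment has bounded Shannon entropy $H$. Therefore
\[
\E\log\frac{\rho_S(Y)}{\rho^J_S(Y)}=H(J\mid S,SY)\le H(J-J')\le C,
\]
and the logarithm on the left is nonnegative. Lemma~\ref{lem:riesz}, applied to each $\rho^j$, gives $\E[\rho_S^J(Y)/U(Y)]\le C$. Hence $\E(\log\rho_S(Y)-\log U(Y))_+\le C$. Together with $\E\xi_+\le C$, this proves \eqref{eq:above}. It also shows that $v=m^{-1}\log\rho-u\ge0$ satisfies $\E v(Y)\le C\ell$.

Next we locate the scales that contribute to $U$. Put $R_j=e^{-j\ell/n}$, so that $R_j^{-n}\le\rho<e^\ell R_j^{-n}$ on $\{J=j\}$. If $J(y)=j$, then $U(y)\ge e^{-v(y)}R_j^{-k}$. For $T>0$, the region $|y-y'|<e^{-T}R_j$ contributes at most $Ce^{\ell-T}R_j^{-k}$ to $U(y)$, and the region $|y-y'|>e^TR_j$ contributes at most $e^{-T}R_j^{-k}$. With $T=T(y)=v(y)+\ell+C$, it follows that
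\begin{equation}\label{eq:annulus}
e^{-v(y)}R_j^{-k}\le U(y)\le2\int_{e^{-T}R_j\le|y-y'|\le e^TR_j}\frac{\rho^j(y')}{|y-y'|^k}\,dy' .
\end{equation}
Choose $y$ with $v(y)\le C\ell$, and restrict $\rho^j$ to the ball of radius $R=e^TR_j$ about $y$. By \eqref{eq:annulus}, this function satisfies \eqref{eq:piece}.

Finally, fix $Q$, and for $t>0$ and $x\in\ran Q$ define
\[
\kappa_j(t)=t^{-k}\exp\bigl(-\ell^{-1}|\log(t/R_j)|\bigr),\qquad\phi(x)=\sum_j\int\kappa_j(|x-Qy'|)\rho^j(y')\,dy' .
\]
Polar coordinates give $\int_{\ran Q}\phi=2|S^{k-1}|\ell$. Each $\kappa_j$ is decreasing because $\ell^{-1}<k$. On the annulus in \eqref{eq:annulus} we therefore have
\[
|y-y'|^{-k}\le e^{T/\ell}\kappa_j(|y-y'|)\le e^{T/\ell}\kappa_j(|Qy-Qy'|).
\]
Thus $u(y)\le\log2+T(y)/\ell+\log\phi(Qy)$. Since $\E T(Y)\le C\ell$, the two inequalities in \eqref{eq:elem} give \eqref{eq:below}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
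By \eqref{eq:below}, $h^*(Y)\le-\E u(Y)+\log\ell+C$. By \eqref{eq:above}, $\int(-\E u(Y)-h(QY))\,d\omega\le C$. These imply \eqref{eq:log}.

For optimality, fix $M\ge1$ and put $t_i=-M+4Mi/N$ for $1\le i\le N$. Take independent fair bits $\epsilon_i$ and independent uniform vectors $V\in[0,1]^{k-1}$ and $V'\in[0,1]^{n-k+1}$. Define
\[
Y=\Bigl(V,\ \sum_{i=1}^N\epsilon_i2^{-i}(1,t_i,0,\dots,0)+2^{-N}V'\Bigr)\in\R^{k-1}\times\R^{n-k+1}.
\]
The first $k$ coordinates are uniform on the unit cube, $|Y|\le C_M$, and $h(Y)\ge-CN$. Hence $0\le h^*(Y)\le C_M$ and $\Delta(Y)\le C_MN$.

For $Q\sim\sigma$, the range of $Q$ meets $\{0\}\times\R^{n-k+1}$ in a uniformly distributed line. Let $x=(0;x_1,x_2,\dots)$ be a unit vector on it, and put $t=-x_1/x_2$. The probability $\pi_M$ of $|t|\le M$ tends to one as $M\to\infty$. On this event, choose $j\le N/2+1$ with $|t_j-t|\le4M/N$. Then
\[
\langle Y,x\rangle=x_2\sum_{i\le j}\epsilon_i2^{-i}(t_i-t)+O\bigl(M2^{-j}/N+2^{-N}\bigr).
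\]
The sum takes at most $2^j$ values, so $\langle Y,x\rangle$ lies in a set of length at most $C_M/N$. The remaining coordinates of $QY$ are bounded, whence $h(QY)\le-\log N+C_M$. Consequently
\[
\int\bigl(h^*(Y)-h(QY)\bigr)\,d\sigma\ge\pi_M\log N-C_M .
\]
The average of the rotations of $\omega$ is $\omega(\G)\sigma$. So for some rotation of $Y$, the left side of \eqref{eq:log} is at least $\omega(\G)(\pi_M\log N-C_M)$. Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\section{Finiteness and atoms}

In this section constants may depend on $\theta^\pm$. We use the finiteness theorem of Bennett, Carbery, Christ, and Tao \cite[Theorem~1.13]{BCCT}, in the entropic form provided by \cite{CCE}. It states that if finitely many $P_l\in\G$ and $c_l>0$ satisfy $\sum c_l=m$ and $\dim W\le\sum c_l\dim P_lW$ for every subspace $W$, then $h(Y)\le\sum c_lh(P_lY)+C$ for all $Y$.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:finite}]
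Take $N$ vectors in $\R^n$, any $n$ of which are independent. Let $P$ be the projection onto the span of $k$ of them, drawn at random without replacement. Then $\dim PW$ is the rank of the projections of the chosen vectors onto $W$. While this rank is less than $\dim W$, at most $n-1$ choices of the next vector fail to increase it. Hence, for every $W$, we have $\dim PW=\min\{k,\dim W\}$ with probability at least $1-kn/(N-k)$.

Isotropy gives $\sum\alpha_i+\lambda=m$. Assign the weight $\alpha_i/(1-\varepsilon)$ to $Q_i$, and distribute the weight $(\lambda-\varepsilon m)/(1-\varepsilon)$ according to the law of $P$. The total weight is $m$. The inequalities \eqref{eq:crit} are strict and involve finitely many dimension patterns. So the finiteness theorem applies when $\varepsilon$ is small and $N$ is large. Since $h(PY)\le h^*(Y)$ for each value of $P$, it yields
\[
(1-\varepsilon)h(Y)\le\sum_i\alpha_ih(Q_iY)+(\lambda-\varepsilon m)h^*(Y)+C.
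\]
Apply Theorem~\ref{thm:log} to $\omega$, and use $h(QY)\le h^*(Y)$ on the negative part. This gives
\begin{align*}
\delta_\theta(Y)&\ge\sum_i\alpha_ih(Q_iY)+\lambda h^*(Y)-h(Y)-C\log(2+\Delta(Y))\\
&\ge\varepsilon m\Delta(Y)-C\log(2+\Delta(Y)),
\end{align*}
which is bounded below. If there are no atoms, then $\lambda=m$ and \eqref{eq:crit} is automatic.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:finite}]
Let $Y$ be Gaussian with covariance $R^2I$ on $W$ and $I$ on $W^\perp$. As $R\to\infty$, we have $h(Y)/\log R\to\dim W$, and $h(QY)/\log R\to\dim QW$ boundedly in $Q$. Hence $\dim W\le\int\dim QW\,d\theta$. By Lemma~\ref{lem:rank}, this is the weak form of the second inequality in \eqref{eq:crit}.

It remains to show $\lambda\ge0$, that is, $\sum\alpha_i\le m$. Choose a basis of each $\ran Q_i$. Let $V_d\subset\R$ be the rational span of the monomials of degree at most $d$ in the coordinates of all these vectors. Its dimension over $\mathbb Q$ grows at most polynomially, so
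\begin{equation}\label{eq:folner}
\liminf_{d\to\infty}\frac{\dim V_{d+1}}{\dim V_d}=1.
\end{equation}
The countable set $\Gamma=V_{d+1}^n\subset\R^n$ has rational dimension $a=n\dim V_{d+1}$, and each $\Gamma\cap\ran Q_i$ has rational dimension at least $a'=k\dim V_d$. Fix a rational basis $\xi_1,\dots,\xi_a$ of $\Gamma$. There are integer $a'\times a$ matrices $A_i$ of rank $a'$ whose rows $(\nu_l)$ satisfy $\sum_l\nu_l\xi_l\in\ran Q_i$. Define
\[
\Theta_R(z)=(R\langle\xi_l,z\rangle)_{l\le a}\in(\R/\mathbb Z)^a .
\]
Then $A_i\Theta_R(z)$ depends only on $Q_iz$. The law of $\Theta_R(Z)$ tends to Haar measure as $R\to\infty$, because its nontrivial Fourier coefficients tend to zero.

For small $\eta$, take a continuous probability density $f\le\eta^{-a}$ on the torus, supported in $[-\eta,\eta]^a$. Let $Y_R$ have $\gamma$-density proportional to $f\circ\Theta_R$. The normalizing factor tends to one, so $\limsup D(Y_R)\le a\log(1/\eta)$. The variable $A_i\Theta_R(Y_R)$ lies in a cube of side $C_d\eta$, which contains $A_i\Theta_R(Z)$ with limiting probability $(C_d\eta)^{a'}$. Hence
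\[
\liminf_{R\to\infty}D(Q_iY_R)\ge a'\log\frac1{C_d\eta}.
\]
By Lemma~\ref{lem:rank}, $\Gamma\cap\ran Q=\{0\}$ for $\theta^-$-almost every $Q$. For such $Q$ and $0\ne\xi\in\Gamma$,
\[
\bigl|\EQ e^{2\pi iR\langle\xi,\cdot\rangle}\bigr|=e^{-2\pi^2R^2|(I-Q)\xi|^2}\longrightarrow0.
\]
Approximating $f$ by trigonometric polynomials shows that $\EQ(f\circ\Theta_R)\to1$ uniformly on $\R^n$. Thus $\int D(QY_R)\,d\theta^-\to0$ by dominated convergence. The contribution of $\omega$ is nonnegative, so Proposition~\ref{prop:dual} gives
\[
\log\B\ge\Bigl(a'\sum_i\alpha_i-a\Bigr)\log\frac1\eta-C_d'.
\]
Letting $\eta\downarrow0$ gives $\sum\alpha_i\le a/a'$, and \eqref{eq:folner} completes the proof.
\end{proof}

\begin{remark}\label{rem:sub}
If $I-K$ is positive definite and $\theta^+$ is transversal, then again $\B<\infty$. Indeed, by \eqref{eq:Dh} and \eqref{eq:log}, the expression in Proposition~\ref{prop:dual} is at most
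\[
-m\Delta(Y)+C\log(2+\Delta(Y))+k^{-1}\tr(I-K)\,h^*(Y)-c\,\E|Y|^2,
\]
and $h^*(Y)\le\frac k2\log\E|Y|^2+C$. We do not treat the case where $I-K$ is singular and nonzero.
\end{remark}

\section{Densities near a Gaussian}

If Theorem~\ref{thm:sharp} were false, there would be counterexamples $\theta_j$ satisfying \eqref{eq:near} with $1/j$ in place of $\varepsilon_*$. Both $\theta_j^+$ and $\theta_j^-$ have mass at most $\Lambda$, so we may assume that they converge weakly. The limit $\theta_0$ of $\theta_j$ is isotropic and, by \eqref{eq:near}, positive. It lies in $\TL$ because it is dominated by the limit of $\theta_j^+$.

In Sections~6 and~7 we therefore fix isotropic measures $\theta_j\to\theta_0$ with $\theta_j^+,\theta_0\in\TL$, and prove the conclusion of the theorem for all large $j$. We write $\delta_j$ and $T_j$ for $\delta_{\theta_j}$ and $T_{\theta_j}$.

The first lemma deals with high peaks of small mass. For $b\ge0$, put
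\[
\Psi(b)=\int b\log^+b\,d\gamma,\qquad\mathcal D_j(b)=\Psi(b)-\int\Psi(\EQ b)\,d\theta_j .
\]

\begin{lemma}\label{lem:peaks}
The following holds for all large $j$ and all $M\ge3$. If $\Psi(b)<\infty$, $b\ge M$ wherever $b\ne0$, and $t=\int b\,d\gamma\le1/M$, then $\mathcal D_j(b)\ge(c\log M-C)t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}, choose $\kappa>0$ so that $1+2\kappa<m$ and
\begin{equation}\label{eq:kappa}
\omega\{Q:|Qe|^2\ge(1+2\kappa)^{-1}\}\le\tfrac12\qquad(\omega\in\TL,\ |e|=1).
\end{equation}
Assume $t>0$. Split $b=b_1+b_2$, where $b_1=b\mathbf 1_{\{b\le t^{-\kappa}\}}$, and let $t_1,t_2$ be the masses. For any $f_1,f_2\ge0$,
\[
0\le\Psi(f_1+f_2)-\Psi(f_1)-\Psi(f_2)\le\log2\int(f_1+f_2)\,d\gamma .
\]
It therefore suffices to prove $\mathcal D_j(b_i)\ge ct_i\log M-Ct$ whenever $t_i>0$.

Let $Y$ have law $b_i\gamma/t_i$ and Lebesgue density $\rho$, and take $u$ from Proposition~\ref{prop:level}. Define the random variables
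\begin{gather*}
x=\log\frac{b_i(Y)}{t_i},\qquad x_Q=\log\frac{\EQ b_i(Y)}{t_i},\qquad a=\frac{|Y|^2}2,\qquad q=\frac{|QY|^2}{|Y|^2},\\
\hat u=u(Y)+\frac k2\log2\pi,\qquad\hat x_Q=aq+\hat u,\qquad v=\frac1m\log\rho(Y)-u(Y)\ge0.
\end{gather*}
Then
\begin{equation}\label{eq:ident}
x_Q-\hat x_Q=\log\rho_Q(Y)-u(Y),\qquad\int\hat x_Q\,d\theta_j=a+m\hat u=x-mv.
\end{equation}
With $L_i=\log(1/t_i)$, we also have $\Psi(b_i)=t_i\E(x-L_i)_+$ and $\Psi(\EQ b_i)=t_i\E(x_Q-L_i)_+$.

\emph{The part $b_1$.} Write $L=L_1$, so that $x\le(1+\kappa)L$. We have
\[
(x_Q-L)_+\le(x-L)_+\mathbf 1_{\{\hat x_Q>L\}}+(x_Q-x)_++(x_Q-\hat x_Q)_+ .
\]
The expectations of the last two terms have bounded $\theta_j^+$-integrals, by $\E e^{x_Q-x}\le1$ and \eqref{eq:above}. If $a\le(1+2\kappa)L$, then \eqref{eq:ident} gives
\[
\hat x_Q\le a(q-1/m)+x/m\le(1+2\kappa)L\max\{q,1/m\},
\]
so $\theta_j^+\{\hat x_Q>L\}\le1/2$ by \eqref{eq:kappa}. The event $a>(1+2\kappa)L$ has probability at most
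\[
e^{(1+\kappa)L}\gamma\{|z|^2>2(1+2\kappa)L\}\le Ce^{-\kappa L/2},
\]
and $(x-L)_+\le\kappa L$, so its contribution is bounded. Discarding the negative part of $\theta_j$, we get
\[
\mathcal D_j(b_1)\ge\tfrac12\Psi(b_1)-Ct_1\ge(\tfrac12\log M-C)t_1 .
\]

\emph{The part $b_2$.} Now write $L=\log(1/t)\ge\log M$, so that $x\ge(1+\kappa)L$. Replacing $L_2$ by $L$ in the formula for $\mathcal D_j(b_2)$ costs at most $Ct_2\log(t/t_2)\le Ct$. Next replace $x_Q$ by $\hat x_Q$, using \eqref{eq:above} for $\theta_j^+$ and \eqref{eq:below} for $\theta_j^-$. Since $(\hat x_Q-L)_+=\hat x_Q-\min\{\hat x_Q,L\}$, the identities \eqref{eq:ident} give
\begin{equation}\label{eq:high}
\mathcal D_j(b_2)\ge t_2\,\E\Bigl[mv-L+\int\min\{aq+\hat u,L\}\,d\theta_j\Bigr]-Ct_2\log(2+\Delta(Y))-Ct.
\end{equation}
We estimate the integral in three steps.

First we replace $\hat u$ by $\hat u_+$. Put $\ell_0=(k+1)\log(1+|Y|)$. Apply \eqref{eq:elem} with $\phi=(1+|\cdot|)^{-k-1}$, and \eqref{eq:above} with the measure $\sigma$. This gives $\hat u\ge-\ell_0-\zeta$, where $\zeta\ge0$ and $\E\zeta\le C$. The replacement therefore increases the integral by at most
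\[
\Lambda\zeta+\ell_0\,\theta_j^+\{aq<L+\ell_0\}\le\Lambda\zeta+\Lambda\ell_0\min\Bigl\{1,\frac{\sqrt{2(L+\ell_0)}}{|Y|}\Bigr\}\le\Lambda\zeta+C\log(2+L).
\]
For the last bound, consider separately $|Y|\le2+L$ and $|Y|>2+L$.

Second we replace $\theta_j$ by $\theta_0$. The function $g(q)=\min\{aq+\hat u_+,L\}/L$ is concave and nondecreasing, with values in $[0,1]$. Hence $g_\eta(q)=g(\max\{q,\eta\})$ is $\eta^{-1}$-Lipschitz, and $0\le g_\eta-g\le\mathbf 1_{\{q<\eta\}}$. Weak convergence is uniform on bounded equicontinuous families, so
\[
\int g\,d\theta_j\ge\int g_\eta\,d\theta_j-\Lambda\eta^{k/2}\ge\int g\,d\theta_0-\Lambda\eta^{k/2}-o(1).
\]
Since $\eta$ is arbitrary, this replacement costs at most $e_jL$, where $e_j\to0$ independently of $b$ and $Y$.

Third we bound the $\theta_0$-integral. Put $s=a+m\hat u_+$ and write $aq+\hat u_+=sw$. Then $w$ is a convex combination of $q$ and $1/m$. Thus $0\le w\le1$ and $\int w\,d\theta_0=1$, while $\theta_0\{w>(1+\kappa)^{-1}\}\le1/2$ by \eqref{eq:kappa}. With $s'=\min\{s,(1+\kappa)L\}$,
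\[
\int\min\{sw,L\}\,d\theta_0\ge s'-\int(s'w-L)_+\,d\theta_0\ge s'-\tfrac12(s'-L)_+=:\chi(s).
\]
The function $\chi$ is nonnegative, nondecreasing, and $1$-Lipschitz, and $s+mv\ge x\ge(1+\kappa)L$. Hence
\[
mv-L+\chi(s)\ge\max\{\kappa L/2,\ mv-L\}\ge c(L+v).
\]

Finally, \eqref{eq:below} gives $\E v\ge\Delta(Y)-\log(2+\Delta(Y))-C$. Thus $c\,\E v$ absorbs the logarithm in \eqref{eq:high}, up to a constant. For large $j$, the term $cL$ likewise absorbs $e_jL+C\log(2+L)$. We obtain $\mathcal D_j(b_2)\ge ct_2L-Ct$.
\end{proof}

For $Y$ with density $\rho$, let $\mathsf d(Y)$ be the minimum of $\|\sqrt\rho-\sqrt\varphi\|_2^2$ over Gaussian densities $\varphi$ with scalar covariance. The minimum exists because $\int\sqrt{\rho\varphi}$ is positive and continuous in the parameters of $\varphi$, and tends to zero as they leave compact sets.

\begin{lemma}\label{lem:local}
There are $c_0,\varepsilon_0>0$ such that, for all large $j$, we have $\delta_j(Y)\ge c_0\mathsf d(Y)$ whenever $\mathsf d(Y)\le\varepsilon_0$.
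\end{lemma}

\begin{proof}
After a translation and a dilation, a nearest Gaussian is $\gamma$. Write $Y\sim r\gamma$ and $\varepsilon=\mathsf d(Y)=\int(\sqrt r-1)^2d\gamma$. All norms below refer to $\gamma$. By minimality, $f=2(\sqrt r-1)$ is orthogonal to $z_i$ and $|z|^2-n$, and $\int f\,d\gamma=-\varepsilon$. So its projection onto $\mathcal N$ has norm $\varepsilon$.

Let $\tau$ be the gap of $T_0$ in Lemma~\ref{lem:gap}. Fix $M\ge3$ so that the factor $c\log M-C$ in Lemma~\ref{lem:peaks} is at least $2+6\Lambda$. Then fix $N\ge2$ with $20M\beta_N\le\tau^2/4$, and write $\Pi=\Pi_N$. Implicit constants may depend on $M,N,\tau$. Decompose
\[
r=1+w+b,\qquad b=(r-1)\mathbf 1_{\{r-1>M\}}.
\]
Then $t=\int b\,d\gamma\le3\varepsilon$ and $\|w\|_2^2\le4M\varepsilon$. Put $\psi(x)=(1+x)\log(1+x)-x$. Since $\psi(r-1)\ge(\sqrt r-1)^2$, and $w$ and $b$ have disjoint supports,
\begin{equation}\label{eq:DY}
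\int\psi(w)\,d\gamma+t\ge\varepsilon,\qquad D(Y)\ge\int\psi(w)\,d\gamma+\Psi(b)-t.
\end{equation}

For $x\ge-1$, $y\ge0$, and $|\phi|\le1$, we have
\begin{align}
\psi(x+y)&\le\tfrac12x^2+\min\{x^2,|x|^3\}+y\log^+y+2y,\label{eq:up}\\
\psi(x+y)&\ge x\phi-\tfrac12\phi^2-|\phi|^3+y\log^+y-4y.\label{eq:low}
\end{align}
For \eqref{eq:up}, use
\[
\psi(x+y)-\psi(x)-\psi(y)=\int_0^x\log\Bigl(1+\frac y{1+s}\Bigr)ds\le x_+\log(1+y)\le y+x^2\mathbf 1_{\{x>1\}},
\]
together with $\psi(x)\le x^2/2+|x|^3\mathbf 1_{\{x<0\}}$ and $\psi(y)\le y\log(1+y)$. For \eqref{eq:low}, take $\xi=\phi+\log(1+y)$ in the convexity bound $\psi(x+y)\ge(1+x+y)\xi-e^\xi+1$.

We apply these to $D(QY)=\int\psi(\EQ w+\EQ b)\,d\gamma$. Put $\pi=\EQ\Pi w$ and $\pi'=\EQ(I-\Pi)w$. The polynomial $\pi$ has degree at most $N$, so $\|\pi\|_4=O(\varepsilon^{1/2})$. In \eqref{eq:up}, bound the minimum by $8|\pi|^3+4\pi'^2$. In \eqref{eq:low}, let $\phi$ be the truncation of $\pi$ to $[-1,1]$, so that $|\pi-\phi|\le\pi^2$. Uniformly in $Q$, this gives
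\[
-4t-O(\varepsilon^{3/2})\le D(QY)-\tfrac12\|\pi\|_2^2-\Psi(\EQ b)\le5\|\pi'\|_2^2+2t+O(\varepsilon^{3/2}).
\]
Integrate the upper bound against $\theta_j^+$ and the lower bound against $\theta_j^-$, noting that $\int\|\pi'\|_2^2\,d\theta_j^+\le4M\beta_N\varepsilon$. If $3\varepsilon\le1/M$, then \eqref{eq:DY} and Lemma~\ref{lem:peaks} yield
\begin{equation}\label{eq:reduced}
\delta_j(Y)\ge\int\psi(w)\,d\gamma-\tfrac12\langle T_j\Pi w,\Pi w\rangle+t-\tfrac14\tau^2\varepsilon-O(\varepsilon^{3/2}).
\end{equation}
On the finite-dimensional range of $\Pi$ we have $T_j\to T_0$. For large $j$, replacing $T_j$ by $T_0$ therefore costs at most $\tau^2\varepsilon/4$.

Let $w'=w\mathbf 1_{\{|w|\le\tau\}}$. Both $w-w'$ and $f-w'$ are pointwise $O((\sqrt r-1)^2)$. Their $L^1$ norms are thus $O(\varepsilon)$, and their $L^2$ norms are $O(\varepsilon^{1/2})$. By interpolation their $L^{3/2}$ norms are $O(\varepsilon^{2/3})$. Since $\Pi$ is bounded from $L^{3/2}$ to $L^2$, the functions $\Pi w,\Pi w',\Pi f$ differ by $O(\varepsilon^{2/3})$ in $L^2$. Lemma~\ref{lem:gap}, applied to $\Pi f$, now gives
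\[
\tfrac12\langle T_0\Pi w,\Pi w\rangle\le\tfrac12(1-\tau)\|w'\|_2^2+O(\varepsilon^{7/6})\le(1-\tau^2)\int\psi(w)\,d\gamma+O(\varepsilon^{7/6}).
\]
The last step uses $\psi(x)\ge x^2/(2+2\tau)$ for $|x|\le\tau$. With \eqref{eq:reduced} and \eqref{eq:DY}, we conclude that $\delta_j(Y)\ge\tau^2\varepsilon/2-O(\varepsilon^{7/6})$.
\end{proof}

\section{Compactness and the sharp constant}

Lemma~\ref{lem:local} also applies to the constant sequence $\theta_0$, and we take $c_0,\varepsilon_0$ valid for both sequences. Because $\theta_0$ is positive, its local estimate extends to all densities.

\begin{lemma}\label{lem:flow}
For every $Y$, we have $\delta_0(Y)\ge c_0\min\{\mathsf d(Y),\varepsilon_0\}$.
\end{lemma}

\begin{proof}
Let $Y_t\sim r_t\gamma$ be the Ornstein--Uhlenbeck evolution of $Y$, and put $\mathsf J(r)=\int|\nabla r|^2/r\,d\gamma$. De Bruijn's identity gives $D(Y)-D(Y_t)=\int_0^t\mathsf J(r_s)\,ds$, and the same holds for each marginal. Since $\nabla\EQ r_s=\EQ(Q\nabla r_s)$, Cauchy--Schwarz gives $\mathsf J(\EQ r_s)\le\int|Q\nabla r_s|^2/r_s\,d\gamma$. Integrating against $\theta_0$ shows, as in \cite{CCE}, that $\delta_0(Y_t)\le\delta_0(Y)$.

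The function $\mathsf d(Y_t)$ is continuous on $[0,\infty)$ and tends to zero. If $\mathsf d(Y)>\varepsilon_0$, apply Lemma~\ref{lem:local} at a time when $\mathsf d(Y_t)=\varepsilon_0$.
\end{proof}

Put $\mathcal L_j(Y)=\delta_j(Y)-\delta_0(Y)=\int h(QY)\,d(\theta_j-\theta_0)$. The measure $\theta_j-\theta_0$ has total mass zero and is bounded above by $\theta_j^+$. Theorem~\ref{thm:log} gives, for $j\ge0$,
\begin{equation}\label{eq:large}
\mathcal L_j\ge-C\log(2+\Delta),\qquad\delta_j\ge m\Delta-C\log(2+\Delta)\ge\Delta-C.
\end{equation}

\begin{lemma}\label{lem:compact}
For every $A>0$, we have $\liminf_{j\to\infty}\inf_{\Delta(Y)\le A}\mathcal L_j(Y)\ge0$.
\end{lemma}

\begin{proof}
Take densities $\rho_j$ with $\Delta(\rho_j)\le A$. We show that $\liminf\mathcal L_j(\rho_j)\ge0$, passing to subsequences freely.

\emph{Step 1: bounded densities.} Suppose first that the laws are $r_j\gamma$ with $r_j$ uniformly bounded, and that $r_j\to r$ weakly in $L^2(\gamma)$. For each $N$,
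\[
\int\|\EQ(r_j-r)\|_2^2\,d\theta_j^+\le\Lambda\|\Pi_N(r_j-r)\|_2^2+\beta_N\|r_j-r\|_2^2,
\]
so the left side tends to zero. Since $x\log x$ is uniformly continuous on bounded intervals,
\[
\int|D(\EQ r_j)-D(\EQ r)|\,d\theta_j^+\longrightarrow0.
\]
For the same reason, $Q\mapsto D(\EQ r)$ is continuous. If $Q_j\to Q$, then $\mathsf E_{Q_j}r_j\to\EQ r$ weakly. Lower semicontinuity of $D$ and compactness of $\G$ therefore give $D(\EQ r_j)\ge D(\EQ r)-o(1)$, uniformly in $Q$. Consequently
\[
-\mathcal L_j(\rho_j)=\int D(\EQ r_j)\,d(\theta_j-\theta_0)\le\int D(\EQ r)\,d(\theta_j-\theta_0)+o(1)=o(1).
\]

\emph{Step 2: decomposition.} We drop the index $j$ from the densities. For a finite mixture $\rho=\sum t_i\rho^i$,
\begin{equation}\label{eq:mix}
0\le h(\rho)-\sum t_ih(\rho^i)\le-\sum t_i\log t_i,
\end{equation}
and the same holds for each marginal. If $\rho\ge t\rho'$ for a probability density $\rho'$, then \eqref{eq:mix} and $0\le\delta_0\le m\Delta$ give $t\delta_0(\rho')\le mA+\log2$. By \eqref{eq:large},
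\begin{equation}\label{eq:sub}
\Delta(\rho')\le C_A/t.
\end{equation}

Fix $0<\eta<1/2$. As long as the remaining mass exceeds $\eta$, apply \eqref{eq:piece} to the normalized remainder and remove the piece that it provides. By \eqref{eq:sub}, each step removes mass at least $c(A,\eta)$. We obtain
\[
\rho=t_0\rho^0+(1-t_0)\bar\rho,\qquad\bar\rho=\sum_{i=1}^Ns_i\rho^i,\qquad t_0\le\eta .
\]
Here $(s_i)$ is a probability vector, and for $i\ge1$ the probability density $\rho^i$ is supported in a ball $B(y_i,R_i)$ and bounded by $C_1R_i^{-n}$. Both $N$ and $C_1$ are bounded independently of $j$. By \eqref{eq:mix}, \eqref{eq:large}, and \eqref{eq:sub},
\begin{equation}\label{eq:rest}
\mathcal L_j(\rho)\ge(1-t_0)\mathcal L_j(\bar\rho)-C_A\,\eta\log(1/\eta).
\end{equation}

\emph{Step 3: separation of the pieces.} Along a subsequence, $N$ is constant and each quantity
\[
\frac{R_i}{R_l}+\frac{R_l}{R_i}+\frac{|y_i-y_l|}{R_i+R_l}
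\]
either stays bounded or tends to infinity. Boundedness is an equivalence relation on the indices. Merge the pieces in each class, enlarging the balls and $C_1$ by bounded factors. We may then assume that the quantity tends to infinity whenever $i\ne l$.

Using $\log(1+x)\le\sqrt x$, we have
\[
h(\bar\rho_Q)=\sum_is_ih(\rho_Q^i)-\sum_is_i\log s_i-e_Q,\qquad0\le e_Q\le\sum_{i\ne l}\int_{\ran Q}\sqrt{\rho_Q^i\rho_Q^l}.
\]
Each $\rho_Q^i$ is $O(R_i^{-k})$ and is supported in a ball of radius $R_i$. If $R_i\le R_l$, the last integral is therefore $O((R_i/R_l)^{k/2})$, and it vanishes unless $|Q(y_i-y_l)|<2R_l$. Transversality gives $\int e_Q\,d\theta_j^+\to0$. Hence
\[
\mathcal L_j(\bar\rho)\ge\sum_is_i\mathcal L_j(\rho^i)-o(1).
\]
The functional $\mathcal L_j$ is invariant under translations and dilations. After moving $B(y_i,R_i)$ to the unit ball, Step~1 applies to each $\rho^i$. Thus $\liminf\mathcal L_j(\bar\rho)\ge0$. Since $\eta$ is arbitrary in \eqref{eq:rest}, the lemma follows.
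\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:large}, choose $A$ so that $\delta_j(Y)\ge1$ whenever $\Delta(Y)>A$. Let $j$ be large. If $\Delta(Y)\le A$ and $\mathsf d(Y)\ge\varepsilon_0$, then Lemmas~\ref{lem:flow} and~\ref{lem:compact} give
\[
\delta_j(Y)=\delta_0(Y)+\mathcal L_j(Y)\ge c_0\varepsilon_0/2 .
\]
If $\mathsf d(Y)\le\varepsilon_0$, then Lemma~\ref{lem:local} gives $\delta_j(Y)\ge c_0\mathsf d(Y)$. Thus $\delta_j(Y)>0$ unless $Y$ is Gaussian with scalar covariance. For such $Y$, invariance gives $\delta_j(Y)=\delta_j(Z)=0$. This rules out the sequence of counterexamples at the start of Section~6.
\end{proof}

\section{Planar examples}

Take $n=2$, $k=1$, and $N\ge2$. Inequality \eqref{eq:plane} corresponds to the isotropic measure
\[
\theta=2(1+a)\sigma-2a\sigma_N,
\]
where $\sigma_N$ is the uniform probability measure on the directions $\pi l/N$.

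\begin{example}[Large negative atoms]
Let $a>0$. The positive part is transversal, so $\B<\infty$ for every $N$. For a $1$-Lipschitz function $f\ge0$, we have $\int f\,d\theta\ge-Ca/N$. By Theorem~\ref{thm:sharp}, \eqref{eq:plane} holds for $N\ge N_0(a)$, although the negative part has mass $2a$ and is singular to the positive part.

Hypothesis \eqref{eq:near} cannot be omitted. Let $N=2$, and let $Y$ be Gaussian with unit variances and correlation in $(0,1)$. By strict concavity of the logarithm, the mean of $h(Y_\phi)$ is less than $h(Y_0)=h(Y_{\pi/2})$. Hence $1<\B<\infty$ when $a$ is large.
\end{example}

\begin{example}[An obstruction missed by Gaussians]
Let $a<-1$. The positive part is now atomic and the negative part is transversal. Since $\lambda=2(1+a)<0$, Theorem~\ref{thm:finite} gives $\B=\infty$ for every $N$. As $\theta\to2\sigma$ weakly when $N\to\infty$, transversality cannot be omitted from Theorem~\ref{thm:sharp}.

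Nevertheless, $\delta_\theta$ is bounded below on Gaussians when $N\ge2|a|$. By scaling, let the covariance have eigenvalues $1$ and $\eta^2\le1$. Then $h(Y)=\log\eta+O(1)$ and $\log\eta-C\le h(Y_\phi)\le C$. All but at most one of the $N$ directions satisfy $h(Y_\phi)\ge-C_N$. Therefore
\[
\delta_\theta(Y)\ge\Bigl(1-\frac{2|a|}N\Bigr)\log\frac1\eta-C_{a,N}\ge-C_{a,N}.
\]
\end{example}

\end{document}
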